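# Beyond Local Minima: Sharp Global Bounds for Eigen-Rotated Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many matrix optimizers apply a simple normalization in the eigenbasis of the gradient. Gong et al. (2026) proved that, for sign descent at low signal-to-noise ratio (SNR), this basis *locally* minimizes the variance of the first-order loss change. We compare it with every other rotation. **The eigen-rotation is the global minimizer, in every dimension, whenever the signal eigenvalues grow with the noise eigenvalues at an exponent between 1/2 and 8.** The threshold 1/2 is sharp: below it, no constant-factor guarantee holds. Under the original hypotheses, which put no upper limit on the growth, global optimality fails from dimension three on, and **the exact worst-case factor is π/2**. The theory extends to row normalization, the base optimizer of Muon. We also prove bounds at finite SNR and for estimated rotations. For second-moment row scaling with exponents between 1/2 and 2, we prove exact optimality at every SNR, without Gaussian noise.

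## 1 Introduction

One-sided versions of SOAP [14] and SPlus [3], as well as idealized Muon [6], can be written as

$$\Delta W=-\eta\,R\,f(R^\top\tilde G).$$

Here $\tilde G$ is a noisy gradient, $f$ is a base optimizer, and $R$ is an eigenbasis of a gradient Gram matrix. Gong et al. [5] use this form as a design principle and ask what makes a rotation good. They measure progress by the alignment score $S_A$, the inner product of the update direction with the true gradient.

Their main theoretical result [5, Theorem C.2] concerns $f=\mathrm{Sign}$. To leading order at low SNR, and under a monotonicity condition on the spectra called RCM, the eigen-rotation is a local minimizer of $\operatorname{Var}(S_A)$. Their Theorem C.3 gives the same conclusion for $\mathbb E[S_A]$. A rotation policy need not stay near the eigenbasis, so these results leave a basic question open:

> *Can a distant rotation be more stable than the eigen-rotation, and by how much?*

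They also list three limitations [5, Section 7.3]: the low-SNR approximation, the restriction to Sign, and the use of the exact gradient to compute the rotation. We answer the question and give results on all three.

### 1.1 Key insights: the linear part pays for the nonlinear part

The variance splits into the linear Hermite component of $f$ and a nonlinear remainder. For Sign, their weights are $2/\pi$ and $1-2/\pi$. We show that leaving the eigenbasis can only increase the linear part. The remainder can decrease, and in extreme cases it can be cancelled almost entirely.

Both effects can be bounded one coordinate at a time. Comparing them then reduces to a scalar inequality. For Sign and exponents up to 8, the linear part wins because $\pi<22/7$.

### 1.2 Contributions

- **Global optimality.** We identify a wide class of spectra on which the eigen-rotation minimizes the low-SNR variance over all rotations, for Sign, RowNorm and other block normalizers (Theorem 3.1).
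- **The sharp constant under RCM.** For Sign, the eigen-rotation is always within a factor $\pi/2$ of the minimum, and this factor cannot be lowered (Theorems 3.1 and 3.2). For the mean, we upgrade [5, Theorem C.3] from local to global with no extra hypothesis (Theorem 3.3).
- **Finite SNR and estimated rotations.** We bound the exact variance, with no Taylor truncation (Theorems 4.1 and 4.3), and allow the rotation to be computed from noisy gradients (Corollary 4.2).

The table gives the worst case, over all dimensions, of the eigen-rotation's low-SNR variance divided by the global minimum, for Sign.

| Growth exponent (Definition 2.1) | Worst-case factor |
|---|---|
| between $1/2$ and $8$ | $1$ |
| at least $1/2$, or the hypotheses of [5] | exactly $\pi/2$ |
| any fixed $p\in(0,1/2)$ | $\infty$ |

All proofs are in Appendix A.

## 2 Warmup: The Alignment Score Under Noise

### 2.1 Setups and assumptions

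Let $\bar G\in\mathbb R^{m\times n}$ be the nonzero full-batch gradient. Put $\tilde G=\bar G+\epsilon$ and $P=\bar G\bar G^\top$. For an orthogonal matrix $R$, define

$$S_A(R)=\langle\bar G,\;Rf(R^\top\tilde G)\rangle .$$

For the base optimizers below, negating a column of $R$ does not change the update. Optimizing over $O(m)$ and over $SO(m)$ is therefore equivalent. We use the noise model of [5].

**Assumption 2.1.**

1. The columns of $\epsilon$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$.
2. There is an orthogonal $U$, the *eigen-rotation*, with $P=U\operatorname{Diag}(\lambda)U^\top$ and $\Sigma=U\operatorname{Diag}(D)U^\top$, where $D_1\ge\dots\ge D_m>0$.

This assumption is in force unless we say otherwise.

**Definition 2.1 (Growth).** The spectra have *growth in $[\alpha,\beta]$* if $\lambda_a/D_a^\alpha$ is nonincreasing in $a$ and $\lambda_a/D_a^\beta$ is nondecreasing in $a$. For $\beta=\infty$, the second condition is dropped. A *power law with exponent $p$* is an instance in which $P=c\Sigma^p$ for some $c>0$ and the $D_a$ are distinct.

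In [5], both spectra are positive and simple, and $\lambda_a/D_a$ is strictly decreasing in $a$. We call these hypotheses **RCM** (ratio co-monotonicity). RCM implies growth in $[1,\infty]$, and hence in $[1/2,\infty]$. Every power law with $p>1$ satisfies RCM. The synthetic experiment in [5, Appendix C.3] uses $p=1.1$.

**Definition 2.2 (Block normalizer).** Let $q$ divide $n$. A *block normalizer* $f$ cuts each row into consecutive blocks of length $q$ and applies a measurable map $\psi:\mathbb R^q\to\mathbb R^q$ to each block. We require that:

- $\psi$ is invariant under positive scaling and commutes with signed permutations;
- $\|\psi(x)\|_2^2=q$ almost everywhere;
- $\mathbb E[g_1\psi_1(g)]>0$ for $g\sim N(0,I_q)$.

Its *linear weight* is $\gamma=(\mathbb E[g_1\psi_1(g)])^2$.

Sign has $q=1$ and $\gamma=2/\pi$. RowNorm has $q=n$ and $\psi(x)=\sqrt n\,x/\|x\|_2$. Its linear weight is

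$$\gamma=\frac{(\mathbb E\chi_n)^2}{n}>\frac n{n+1},$$

because $\mathbb E\chi_n\,\mathbb E\chi_{n+1}=n$ and $(\mathbb E\chi_{n+1})^2<n+1$. All these updates have Frobenius norm $\sqrt{mn}$, so normalizing $S_A$ as in [5] does not affect comparisons between rotations.

### 2.2 The low-SNR objectives

Replace $\bar G$ by $t\bar G$ and define

$$V(R)=\lim_{t\downarrow0}t^{-2}\operatorname{Var}S_A(R),\qquad M(R)=\lim_{t\downarrow0}t^{-2}\,\mathbb E S_A(R).$$

Write $P_R=R^\top PR$ and $\Sigma_R=R^\top\Sigma R$, with diagonal entries $s_i$ and $d_i$. Let $C_R=(\rho_{ik})$ be the correlation matrix of $\Sigma_R$.

**Lemma 2.1.** For each block normalizer there is a series $\phi(\rho)=\sum_{\ell\text{ odd}}c_\ell\rho^\ell$, with $c_\ell\ge0$, $\sum c_\ell=1$ and $c_1=\gamma<1$, such that

$$V(R)=\sum_{i,k}(P_R)_{ik}\,\phi(\rho_{ik}),\qquad M(R)=\sqrt\gamma\sum_i\frac{s_i}{\sqrt{d_i}}.\tag{1}$$

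In particular, $V(R)=\operatorname{Tr}P$ whenever $\Sigma_R$ is diagonal.

For Sign, the classical arcsine law gives $\phi=\frac2\pi\arcsin$. The formulas (1) are then exactly the objectives studied in [5, Appendix D].

## 3 Global Optimality: What the Eigen-Rotation Minimizes

### 3.1 The eigen-rotation as a global variance minimizer

**Theorem 3.1 (Global variance bound).** Let $f$ be a block normalizer with linear weight $\gamma$.

**(a)** If the spectra have growth in $[1/2,\infty]$, then $V(R)\ge\gamma V(U)$ for every $R\in O(m)$.

**(b)** If they have growth in $[1/2,\beta]$ with $5\le\beta<\infty$, then for every $R\in O(m)$,

$$\boxed{\;V(R)\ \ge\ \min\Big\{1,\ \gamma\,\frac{\beta+3}{\beta-1}\Big\}\,V(U).\;}$$

When $\gamma\frac{\beta+3}{\beta-1}>1$, the global minimizers are exactly the rotations that diagonalize $\Sigma$.

In particular, $U$ is a global minimizer for Sign under growth in $[1/2,8]$, and for RowNorm under growth in $[1/2,4n+1]$. If the $D_a$ are distinct, it is the only one up to the order and signs of its columns.

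There is no restriction on the dimension or the condition number. The growth exponent may vary along the spectrum.

### 3.2 The limits of global optimality

**Theorem 3.2 (Sharpness).** Fix $\psi$, and let $n\ge m$ be a multiple of its block length.

**(a)** The infimum of $V(R)/V(U)$, over all dimensions, rotations and power laws with exponent $p>1$, equals $\gamma$.

**(b)** For each $m\ge3$, some power law with exponent $p>1$ has a rotation with $V(R)<V(U)$. For $m=2$, RCM implies that $U$ is a global minimizer.

**(c)** For each fixed $p\in(0,1/2)$, the infimum of $V(R)/V(U)$, over all dimensions, rotations and power laws with exponent $p$, equals $0$.

The instances in (a) and (b) satisfy RCM. Thus "local" cannot simply be replaced by "global" in [5, Theorem C.2]. Under its hypotheses, $V(R)\ge\frac2\pi V(U)$ is the best possible bound with a universal constant.

### 3.3 The eigen-rotation as a global alignment minimizer

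**Theorem 3.3 (Global mean bound).** For every block normalizer, growth in $[1,\infty]$ implies $M(R)\ge M(U)$ for all $R\in O(m)$. If all $\lambda_a>0$, equality holds exactly when $\Sigma_R$ is diagonal.

The exponent 1 is sharp. For each $p\in(0,1)$, the infimum of $M(R)/M(U)$, over all dimensions, rotations and power laws with exponent $p$, equals $0$.

> **Takeaway.** For Sign at low SNR with growth in $[1,8]$, the stability–speed tradeoff of [5] holds against every rotation: any gain in mean alignment over $U$ costs variance. Under RCM alone, the tradeoff can fail. The rotations in Theorem 3.2(b) have both a smaller variance and a larger mean than $U$.

## 4 Beyond the Low-SNR Limit

### 4.1 Sign at finite SNR

Write $\bar G_j$ for column $j$ of $\bar G$, and define

$$\tau^2=\max_j\ \bar G_j^\top\Sigma^{-1}\bar G_j=\max_{R,i,j}\frac{(R^\top\bar G)_{ij}^2}{(R^\top\Sigma R)_{ii}}.\tag{2}$$

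The equality follows from Cauchy–Schwarz. Up to a factor $\sqrt2$, $\tau$ is the quantity that [5] assumes to be negligible, maximized over rotations. We allow it to take any value.

**Theorem 4.1 (Finite SNR).** For $f=\mathrm{Sign}$ and every $R\in O(m)$,

$$e^{-\tau^2}V(R)\le\operatorname{Var}S_A(R)\le\|C_R\|_{\rm op}V(U),\tag{3}$$

$$e^{-\tau^2/6}M(R)\le\mathbb ES_A(R)\le M(R).\tag{4}$$

Consequently, growth in $[1/2,8]$ implies

$$\operatorname{Var}S_A(U)\le e^{\tau^2}\inf_R\operatorname{Var}S_A(R).\tag{5}$$

Under growth in $[1/2,\infty]$, the same holds with the factor $\frac\pi2e^{\tau^2}$. For every $\tau>0$, the factor in (5) cannot be lowered below $e^{\tau^2/2}$.

### 4.2 Rotations estimated from noisy gradients

SOAP and SPlus obtain their rotations from accumulated Gram matrices. We model this with $N$ independent copies $\tilde G^{(1)},\dots,\tilde G^{(N)}$ of $\tilde G$. Let $\hat R$ be an eigenbasis of

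$$\hat\Sigma=\frac1{Nn}\sum_{r=1}^N\tilde G^{(r)}\tilde G^{(r)\top}.$$

**Corollary 4.2 (Estimated rotation).** Let $f=\mathrm{Sign}$, assume growth in $[1/2,8]$, and let $x>0$ satisfy $\delta:=\tau+(\sqrt m+x)/\sqrt{Nn}<1$. With probability at least $1-2e^{-x^2/2}$, the score on a fresh minibatch satisfies

$$\operatorname{Var}\big(S_A(\hat R)\mid\hat R\big)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2e^{\tau^2}\inf_R\operatorname{Var}S_A(R).$$

No eigenvalue gap is required, and $\hat R$ need not be close to $U$.

### 4.3 Exact optimality at every SNR for second-moment scaling

For Sign, Theorem 4.1 shows that some loss at positive SNR is unavoidable. This loss disappears for a row-wise adaptive rule whose second-moment state equals its population value. Put

$$T=\tfrac1n\mathbb E[\tilde G\tilde G^\top]=\Sigma+\tfrac1nP,\qquad f_R(Y)_{ij}=\frac{Y_{ij}}{\sqrt{(R^\top TR)_{ii}}}.$$

The update direction has expected squared norm $mn$ for every $R$, so all rotations are compared at the same scale.

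**Theorem 4.3 (Every SNR).** Replace Assumption 2.1(1) by the weaker condition that the noise columns are centered and uncorrelated, each with covariance $\Sigma$. If the spectra have growth in $[1/2,2]$, then for the base optimizer $f_R$ and every $R\in O(m)$,

$$\operatorname{Var}S_A(R)\ \ge\ \operatorname{Var}S_A(U)=\sum_a\frac{\lambda_aD_a}{D_a+\lambda_a/n}.$$

Both endpoints are sharp. For each $p>0$ outside $[1/2,2]$, the ratio $\operatorname{Var}S_A(R)/\operatorname{Var}S_A(U)$ can be arbitrarily small on power laws with exponent $p$.

## 5 Related Works

**Optimization in rotated spaces.** The closest work is [5], which supplies the noise model, the alignment score, RCM, and the Sign case of (1). Its proofs compute second derivatives along Givens rotations at $U$. We know of no earlier global bound for these objectives. Maes et al. [8] study how the behavior of Adam depends on the basis.

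**Sign descent under noise.** Xiao et al. [16] identify diagonal preconditioning and arcsine reshaping of the noise in a high-dimensional limit of signSGD. These are the two effects visible in (1). Paquette et al. [11] and Wang et al. [15] analyze the risk of sign-based methods on power-law problems. These works follow training trajectories, whereas we optimize a one-step quantity over all bases.

**The constant $2/\pi$.** Splitting a sign covariance into a linear term and a positive semidefinite remainder is a classical idea, used by Rietz [12] and Nesterov [10]. Briët, de Oliveira Filho and Vallentin [1] extend it to normalized Gaussian vectors, and their constant is the linear weight of RowNorm. We borrow this splitting. Our contributions are the two spectral bounds (7) and (8), their comparison, and the extremal instances.

**Optimality of eigenbases.** Mallat and Zeitouni [9] asked whether the covariance eigenbasis is optimal for nonlinear approximation of Gaussian vectors. Constant-factor results appear in [7, 4]. Their objective differs from ours, but it also requires a comparison with all bases in which the coordinates are dependent.

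## 6 Conclusion and Future Directions

For Sign at low SNR, the eigen-rotation is the most stable rotation on a wide class of spectra. Under RCM alone, it is optimal up to exactly $\pi/2$. These statements concern a single step and do not by themselves predict training loss. The following problems remain open:

- Find the largest upper exponent that guarantees global optimality for Sign. We show that it is finite and at least 8.
- Close the gap between $e^{\tau^2/2}$ and $e^{\tau^2}$ in Theorem 4.1.
- Treat Sinkhorn normalization, which couples the rows, and rotations computed from the same momentum buffer as the update.

## References

[1] J. Briët, F. M. de Oliveira Filho, F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. ICALP, 2010. arXiv:0910.5765.

[2] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

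[3] K. Frans, S. Levine, P. Abbeel. A stable whitening optimizer for efficient neural network training. arXiv:2506.07254.

[4] M. Gao, Z. Ji, C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035.

[5] W. Gong, J. Zazo, Q. Luo, P. Wang, J. Hensman, C. Ma. ARO: A new lens on matrix optimization for large models. arXiv:2602.09006.

[6] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[7] A. E. Litvak, K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. *Ann. Appl. Probab.* 28, 2018.

[8] L. Maes et al. Understanding Adam requires better rotation dependent assumptions. arXiv:2410.19964.

[9] S. Mallat, O. Zeitouni. A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. arXiv:1109.0489.

[10] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

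[11] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.

[12] R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. arXiv:2409.11321.

[15] Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang, L. Wu. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560.

[16] K. L. Xiao, N. Marshall, A. Agarwala, E. Paquette. Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects. arXiv:2411.12135.

# Appendix

## A Proofs

We write $\circ$ for the entrywise product and use two standard facts.

- **Schur product theorem.** If $A,B\succeq0$, then $A\circ B\succeq0$.
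- **Hermite orthogonality** [13, Chapter 11]. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. The orthonormal Hermite polynomials satisfy $\mathbb E[H_\alpha(g)H_{\alpha'}(g')]=\rho^{|\alpha|}\mathbf 1_{\alpha=\alpha'}$.

### A.1 Proof of Lemma 2.1

Put $A=R^\top\bar G$ and $Z=R^\top\epsilon$. The score for $t\bar G$ is $t\langle A,f(tA+Z)\rangle$. The map $f$ is bounded, and the law of $tA+Z$ converges to that of $Z$ in total variation. Hence $V(R)=\operatorname{Var}\langle A,f(Z)\rangle$.

The entries of $f(Z)$ are centered because $\psi$ is odd. Negating one column of $Z$ preserves its law and negates only that column of $f(Z)$. Entries in different columns are therefore uncorrelated.

By scale and permutation invariance, entries $i$ and $k$ of one column have covariance $\phi(\rho_{ik})$, where $\phi(\rho)=\mathbb E[\psi_1(g)\psi_1(g')]$. This gives the formula for $V$.

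Hermite orthogonality gives $\phi(\rho)=\sum c_\ell\rho^\ell$, where $c_\ell$ is the squared norm of the degree-$\ell$ component of $\psi_1$. Only odd degrees occur, and $\sum c_\ell=\mathbb E\psi_1^2=1$. By sign symmetry, the linear component is $\sqrt\gamma\,g_1$. Since $\psi_1$ is bounded, it is not linear, so $\gamma<1$.

Finally, as $x\to0$,

$$\mathbb E\psi(x+g)=\mathbb E\big[\psi(g)e^{\langle x,g\rangle-\|x\|^2/2}\big]=\sqrt\gamma\,x+O(\|x\|^2).$$

Applying this to each block of row $i$ of $tA/\sqrt{d_i}$ gives the formula for $M$. ∎

### A.2 Proof of Theorem 3.1

We first prove two scalar lemmas. In both, $\mathbb E$ is expectation under an arbitrary probability law on the index $a\in\{1,\dots,m\}$.

**Lemma A.1.** Let $x_a>0$ and $w_a\ge0$ both be nonincreasing in $a$. Then

$$\frac{\mathbb E[wx]}{\sqrt{\mathbb Ex}}\ge\mathbb E[w\sqrt x].$$

The inequality is strict if all $w_a>0$ and $x$ is not almost surely constant.

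*Proof.* Apply Chebyshev's association inequality to $w$ and $\sqrt x$ under the law reweighted by $\sqrt x$. This gives $\mathbb E[wx]\,\mathbb E\sqrt x\ge\mathbb E[w\sqrt x]\,\mathbb Ex$. Now use $\mathbb E\sqrt x\le\sqrt{\mathbb Ex}$, which is strict for nonconstant $x$. ∎

**Lemma A.2.** Assume growth in $[1/2,\beta]$ with $5\le\beta<\infty$. Put $Q=\beta-1$ and $d=\mathbb ED$. Then

$$\mathbb E\lambda-\frac{(\mathbb E\sqrt{\lambda D})^2}{d}\ \le\ \frac Q2\left(\frac{\mathbb E[\lambda\sqrt D]}{\sqrt d}-\mathbb E\lambda\right).$$

*Proof.* The growth condition forces all $\lambda_a>0$, and equal values of $D$ have equal values of $\lambda$. Interpolate $\log\lambda$ piecewise linearly as a function of $\log D$. All slopes lie in $[1/2,\beta]$. Let $\lambda_*$ be the interpolated value of $\lambda$ at $d\in[D_m,D_1]$, and set

$$u=\sqrt{D/d},\qquad y=\sqrt{\lambda/\lambda_*}.$$

Then $\mathbb Eu^2=1$. For each index, $y=u^p$ for some $p\in[1/2,\beta]$, which may depend on the index.

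After division by $\lambda_*$, the left side of the claim is

$$\mathbb Ey^2-(\mathbb E[yu])^2\le\mathbb Ey^2-2\mathbb E[yu]+1=\mathbb E(y-u)^2.$$

Since $\mathbb E[u^2-1]=0$, the right side is $\frac Q4\mathbb E\Gamma$, where

$$\Gamma=2y^2(u-1)-(u^2-1).$$

It therefore suffices to prove the pointwise bound

$$\Gamma\ge\tfrac4Q(y-u)^2.\tag{6}$$

*Case $1/2\le p\le1$.* We have $\Gamma=(u-1)^2+2(u-1)(y^2-u)$. The second term is nonnegative because $2p\ge1$. Since $y$ lies between $1$ and $u$, we get $\Gamma\ge(y-u)^2$. This proves (6), as $Q\ge4$.

*Case $1<p\le\beta$.* Put $z=y/u=u^{p-1}$. Then

$$\Gamma=2u^2(u-1)(z^2-1)+(u-1)^2(2u+1).$$

Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$\frac{|z-1|}{z+1}=\tanh\frac{(p-1)|\log u|}2\le Q\tanh\frac{|\log u|}2=Q\,\frac{|u-1|}{u+1}.$$

The numbers $u-1$ and $z-1$ have the same sign, so $(u-1)(z^2-1)\ge\frac{u+1}Q(z-1)^2$. Hence

$$\Gamma\ge\frac{2(u+1)}Q(y-u)^2+(u-1)^2(2u+1).$$

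For $u\ge1$, this proves (6). For $u<1$, we have $(1-z)^2\le1-z\le1-u^Q\le Q(1-u)$. The first term then falls short of $\frac4Q(y-u)^2$ by

$$\frac{2(1-u)}Q\,u^2(1-z)^2\le2u^2(1-u)^2\le(2u+1)(1-u)^2,$$

which the second term covers. ∎

We now prove the theorem. The strategy is to bound the gain in the linear part from below, bound the loss in the remainder from above, and compare the two with Lemma A.2.

**Step 1: Spectral averages.** Fix $R$, and let $v_a$ be column $a$ of $R^\top U$. Let $\mathbb E_i$ give the index $a$ probability $(v_a)_i^2$. For any sequence $h$, orthogonality gives

$$\Big(\sum_ah_av_av_a^\top\Big)_{ii}=\mathbb E_ih,\qquad\sum_i\mathbb E_ih=\sum_ah_a.$$

In particular, $s_i=\mathbb E_i\lambda$ and $d_i=\mathbb E_iD$. Define

$$B=2\sum_i\left(\frac{\mathbb E_i[\lambda\sqrt D]}{\sqrt{d_i}}-s_i\right).$$

Lemma A.1, with $x=D$ and $w=\lambda/\sqrt D$, shows that every summand is nonnegative.

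If all $\lambda_a>0$, then $B=0$ forces $D$ to be almost surely constant under every $\mathbb E_i$. The variance of $D$ under $\mathbb E_i$ is $\sum_{k\ne i}(\Sigma_R)_{ik}^2$, so $\Sigma_R$ is then diagonal.

**Step 2: Split the variance.** By Lemma 2.1,

$$V(R)=\gamma\operatorname{Tr}(P_RC_R)+(1-\gamma)\operatorname{Tr}(P_RK),$$

where

$$K=C_R\circ H,\qquad H=\frac1{1-\gamma}\sum_{\ell\ge3}c_\ell\,C_R^{\circ(\ell-1)}.$$

The matrix $H$ is positive semidefinite with unit diagonal. Its entries are nonnegative, because only even powers occur. Also $K\succeq0$, so $\operatorname{Tr}(P_RK)\ge0$.

**Step 3: The linear part.** Put $X=\operatorname{Diag}(d_i^{-1/2})$, so that $C_R=X\Sigma_RX$. The matrices $P_R$ and $\Sigma_R$ commute. Expanding $\|\Sigma_R^{1/2}XP_R^{1/2}-P_R^{1/2}\|_F^2\ge0$ gives

$$\operatorname{Tr}(P_RC_R)\ge2\operatorname{Tr}(XP_R\Sigma_R^{1/2})-\operatorname{Tr}P=\operatorname{Tr}P+B.\tag{7}$$

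Since $V(U)=\operatorname{Tr}P$, this proves (a).

**Step 4: The nonlinear part.** Let $W=XHX$. It is positive semidefinite and entrywise nonnegative, with $W_{ii}=1/d_i$. Define

$$\omega_{ab}=(v_a\circ v_b)^\top W(v_a\circ v_b),\qquad Y=\sum_a\sqrt{\lambda_aD_a}\,v_av_a^\top.$$

The weights $\omega_{ab}$ are nonnegative and symmetric in $a,b$. By the arithmetic–geometric mean inequality,

$$
\begin{aligned}
\operatorname{Tr}(P_RK)&=\sum_{i,k}(P_R)_{ik}(\Sigma_R)_{ik}W_{ik}=\sum_{a,b}\frac{\lambda_aD_b+\lambda_bD_a}2\,\omega_{ab}\\
&\ge\sum_{a,b}\sqrt{\lambda_aD_a}\sqrt{\lambda_bD_b}\;\omega_{ab}=\sum_{i,k}Y_{ik}^2W_{ik}.
\end{aligned}
$$

Every term of the last sum is nonnegative. Keeping only the diagonal and applying Lemma A.2 to each $\mathbb E_i$ gives

$$\operatorname{Tr}(P_RK)\ge\sum_i\frac{(\mathbb E_i\sqrt{\lambda D})^2}{d_i}\ge\operatorname{Tr}P-\frac Q4B.\tag{8}$$

**Step 5: Combine.** Let $\theta=\min\{1-\gamma,\,4\gamma/Q\}$. Since $\operatorname{Tr}(P_RK)\ge0$, we may lower its weight from $1-\gamma$ to $\theta$. Then (7) and (8) give

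$$V(R)\ge(\gamma+\theta)\operatorname{Tr}P+\Big(\gamma-\frac{\theta Q}4\Big)B.$$

The last term is nonnegative, and $\gamma+\theta=\min\{1,\gamma\frac{\beta+3}{\beta-1}\}$. This is the bound in (b).

If $\gamma\frac{\beta+3}{\beta-1}>1$, the coefficient of $B$ is positive. A minimizer then has $B=0$, so it diagonalizes $\Sigma$ by Step 1. The converse is part of Lemma 2.1.

For Sign and $\beta=8$, we have $\gamma\frac{\beta+3}{\beta-1}=\frac{22}{7\pi}>1$. For RowNorm and $\beta=4n+1$, this quantity equals $\gamma\frac{n+1}n>1$. ∎

### A.3 Proof of Theorem 3.2

In each example we take $R=I$, build a degenerate pair $(P,\Sigma)$, and perturb it to a power law.

**Step 1: Perturbation.** The ratio

$$r(P,\Sigma)=\frac1{\operatorname{Tr}P}\sum_{i,k}P_{ik}\,\phi\!\left(\frac{\Sigma_{ik}}{\sqrt{\Sigma_{ii}\Sigma_{kk}}}\right)$$

equals $V(I)/V(U)$ on valid instances. It is continuous on pairs of positive semidefinite matrices with $P\ne0$ and all $\Sigma_{ii}>0$. Any such $P$ can be written as $\bar G\bar G^\top$ when $n\ge m$.

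Keeping an eigenbasis fixed, we can make the eigenvalues of $\Sigma$ positive and distinct by an arbitrarily small change. Hence $(\Sigma^p,\Sigma)$ is a limit of power laws with exponent $p$.

If $v$ is a top eigenvector of $\Sigma$, we can keep it as the top eigenvector in this perturbation. Then $\|v\|^2(\Sigma/D_1)^p\to vv^\top$ as $p\to\infty$. Hence $(vv^\top,\Sigma)$ is a limit of power laws with exponents greater than 1.

To obtain such pairs, take nonzero vectors $x_1,\dots,x_m$ and a unit top eigenvector $\xi$ of $F=\sum_ix_ix_i^\top$. Let $\Sigma$ be their Gram matrix. Then $v_i=\langle x_i,\xi\rangle$ defines a top eigenvector of $\Sigma$, and

$$r(vv^\top,\Sigma)=\frac1{\|v\|^2}\sum_{i,j}v_iv_j\,\phi\big(\cos(x_i,x_j)\big).\tag{9}$$

**Step 2: Proof of (a).** The lower bound is Theorem 3.1(a). For the upper bound, we use many short vectors to cancel the nonlinear part of the long ones.

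Fix $k\ge2$, $t\in(0,1)$ and a positive integer $N$. Put $\eta=1/(t^2N)$ and $\xi=\mathbf 1/\sqrt k\in\mathbb R^k$. For each $i\le k$, take:

- one vector $e_i+\eta\mathbf 1/k$;
- $N$ copies of $y_i/(tN)$, where $y_i=e_i-(1+t)\mathbf 1/k$.

Then

$$F=(I+\eta\xi\xi^\top)^2+\eta\big(I-(1+t)\xi\xi^\top\big)^2.$$

Its eigenvalue is $(1+\eta)^2+\eta t^2$ on $\xi$ and $1+\eta$ on $\xi^\perp$, so $\xi$ is the top eigenvector.

The entries of $v$ are $(1+\eta)/\sqrt k$ for the first kind of vector and $-1/(N\sqrt k)$ for the second. As $N\to\infty$, we have $\|v\|^2\to1$, and (9) tends to

$$\frac1k\sum_{i,j\le k}\Big[\phi(\cos(e_i,e_j))-2\phi(\cos(e_i,y_j))+\phi(\cos(y_i,y_j))\Big].$$

Now let $t\to0$. Then $\cos(e_i,y_i)\to\sqrt{1-1/k}$, and for $i\ne j$,

$$\cos(e_i,y_j)\to-\frac1{\sqrt{k(k-1)}},\qquad\cos(y_i,y_j)\to-\frac1{k-1}.$$

The expression therefore tends to

$$2-2\phi\Big(\sqrt{1-\tfrac1k}\Big)+2(k-1)\,\phi\Big(\tfrac1{\sqrt{k(k-1)}}\Big)-(k-1)\,\phi\Big(\tfrac1{k-1}\Big).$$

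Since $\phi(1)=1$ and $\phi'(0)=\gamma$, its limit as $k\to\infty$ is $2-2+2\gamma-\gamma=\gamma$.

**Step 3: Proof of (b).** Let $w=(1-\gamma)/(2\gamma)$. For small $\sigma>0$, put $c=\sqrt{1-2\sigma^2}$ and

$$x_1=\big(1,\,-\varepsilon(c-w\sigma^2)\big),\qquad x_2=(\varepsilon,\,c),\qquad x_3=(-\varepsilon w\sigma,\,\sigma).$$

The matrix $F$ is diagonal, with $F_{11}\ge1$ and $F_{22}=1-\sigma^2+O(\varepsilon^2)$. For small $\varepsilon$ we may take $\xi=e_1$, which gives $v=(1,\varepsilon,-\varepsilon w\sigma)$.

As $\varepsilon\to0$ with $\sigma$ fixed, the cosines satisfy

$$\frac{\rho_{12}}\varepsilon\to\frac1c-c+w\sigma^2,\qquad\frac{\rho_{13}}\varepsilon\to-(w+c-w\sigma^2),\qquad\rho_{23}\to1.$$

By (9),

$$\frac{\|v\|^2(r-1)}{2\varepsilon^2}\to\gamma\Big(\frac1c-c+w\sigma^2\Big)+\gamma w\sigma(w+c-w\sigma^2)-w\sigma.$$

This limit equals $-\frac{1-\gamma}2w\sigma+O(\sigma^2)$. Choosing first $\sigma$ and then $\varepsilon$ small gives $r<1$.

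For $m>3$, add orthogonal vectors of length $1/2$ in new dimensions. They do not change (9).

For $m=2$, RCM gives $P=\kappa_1\Sigma+\kappa_0I$ with $\kappa_1>0$. Hence $V(R)-V(U)=2\kappa_1(\Sigma_R)_{12}\,\phi(\rho_{12})\ge0$.

**Step 4: Proof of (c).** Work in $\mathbb R^{k+1}$. Let $z=(1,1/k,\dots,1/k)$, and let $\Pi$ be the orthogonal projection onto the vectors whose first coordinate and coordinate sum are both zero. Then $\Pi z=0$ and $\Pi$ has rank $k-1$.

Choose $\kappa\in(2,1/p)$ and put $\eta=k^{-\kappa}$. Define

$$\Sigma=zz^\top+\eta\Pi,\qquad P=\Sigma^p=\|z\|_2^{2p-2}zz^\top+\eta^p\Pi.$$

Any two of the last $k$ coordinates have correlation

$$\rho=\frac{k^{-2}-\eta/k}{k^{-2}+\eta(1-1/k)},$$

which tends to 1 as $k\to\infty$.

The first term of $P$ contributes at most $\|z\|_1^2=4$ to the numerator of $r$. The second contributes $(k-1)\eta^p(1-\phi(\rho))$. Since $\operatorname{Tr}P\ge(k-1)\eta^p\to\infty$,

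$$r(P,\Sigma)\le\frac4{(k-1)\eta^p}+1-\phi(\rho)\longrightarrow0.\tag{10}$$

This argument also applies to $\phi(\rho)=\rho$, which we use in A.7. ∎

### A.4 Proof of Theorem 3.3

Apply Lemma A.1 to each $\mathbb E_i$, with $x=D$ and $w=\lambda/D$:

$$\frac{M(R)}{\sqrt\gamma}=\sum_i\frac{\mathbb E_i\lambda}{\sqrt{\mathbb E_iD}}\ge\sum_i\mathbb E_i\frac\lambda{\sqrt D}=\sum_a\frac{\lambda_a}{\sqrt{D_a}}=\frac{M(U)}{\sqrt\gamma}.$$

The equality case follows as in Step 1 of A.2.

For $p\in(0,1)$, let $\Sigma$ have eigenvalue 1 on $\mathbf 1$ and eigenvalue $\eta=m^{-1/p}$ on $\mathbf 1^\perp$. Put $P=\Sigma^p$. For $R=I$, we have $d_i\ge1/m$ and $\operatorname{Tr}P\le2$. Therefore

$$\frac{M(I)}{\sqrt\gamma}\le2\sqrt m,\qquad\frac{M(U)}{\sqrt\gamma}\ge(m-1)\eta^{p-1/2}=\frac{m-1}m\,m^{1/(2p)}.$$

The ratio tends to 0 as $m\to\infty$. A small perturbation makes the eigenvalues distinct. ∎

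### A.5 Proof of Theorem 4.1

The lower bound on the variance rests on the following lemma.

**Lemma A.3.** Let $h:\mathbb R^m\to\mathbb R$ be bounded, measurable and odd. Let $z\sim N(0,\Sigma)$ and $a\in\mathbb R^m$. Then

$$\operatorname{Var}h(a+z)\ge e^{-a^\top\Sigma^{-1}a}\operatorname{Var}h(z).$$

*Proof.* Assume $a\ne0$. Put $L=a^\top\Sigma^{-1}z$ and $\kappa=e^{-a^\top\Sigma^{-1}a/2}<1$, so that $\mathbb E\cosh L=1/\kappa$. Let $c=\mathbb Eh(a+z)$, and abbreviate $h=h(z)$. A change of measure and the symmetry $z\mapsto-z$ give

$$\operatorname{Var}h(a+z)=\kappa\,\mathbb E[(h-c)^2e^L]=\kappa\,\mathbb E[(h^2+c^2)\cosh L-2ch\sinh L].$$

Divide by $\kappa$, subtract $\kappa\mathbb Eh^2$, and minimize the resulting quadratic in $h$ pointwise. This yields

$$
\begin{aligned}
\frac{\operatorname{Var}h(a+z)}\kappa-\kappa\,\mathbb Eh^2&\ge c^2\,\mathbb E\left[\cosh L-\frac{\sinh^2L}{\cosh L-\kappa}\right]\\
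&=c^2\left(\mathbb E\frac{1-\kappa^2}{\cosh L-\kappa}-\kappa\right)\ge c^2\left(\frac{1-\kappa^2}{1/\kappa-\kappa}-\kappa\right)=0.
\end{aligned}
$$

The last inequality is Jensen's. Since $h$ is odd, $\mathbb Eh^2=\operatorname{Var}h(z)$. ∎

Put $A=R^\top\bar G$ and $Z=R^\top\epsilon$. The score is a sum over columns of the independent terms $\langle A_j,\operatorname{sign}(A_j+Z_j)\rangle$.

**Step 1: Lower bound in (3).** We have $A_j^\top\Sigma_R^{-1}A_j\le\tau^2$. Apply Lemma A.3 to $h(x)=\langle A_j,\operatorname{sign}x\rangle$ and sum over $j$.

**Step 2: Upper bound in (3).** We use a standard Hermite argument. Fix $j$, write $Z_{ij}=\sqrt{d_i}\,g_i$, and expand

$$A_{ij}\operatorname{sign}(A_{ij}+Z_{ij})=\sum_{\ell\ge0}(b_\ell)_i\,H_\ell(g_i).$$

Parseval's identity gives $\sum_\ell\|b_\ell\|_2^2=\|A_j\|_2^2$. The term for column $j$ has variance $\sum_{\ell\ge1}b_\ell^\top C_R^{\circ\ell}b_\ell$. By the Schur product theorem,

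$$\|C_R\|_{\rm op}I-C_R^{\circ\ell}=(\|C_R\|_{\rm op}I-C_R)\circ C_R^{\circ(\ell-1)}\succeq0.$$

That variance is therefore at most $\|C_R\|_{\rm op}\|A_j\|_2^2$. Sum over $j$ and use $\|A\|_F^2=V(U)$.

Since $C_U=I$, inequality (3) gives $\operatorname{Var}S_A(U)\le V(U)$. Together with Theorem 3.1 and Step 1, this proves (5) and its $\pi/2$ variant.

**Step 3: The mean.** Put $x_{ij}=A_{ij}/\sqrt{d_i}$, so that $|x_{ij}|\le\tau$ by (2). Then

$$\mathbb ES_A(R)=\sum_{i,j}A_{ij}\operatorname{erf}\frac{x_{ij}}{\sqrt2}=\sqrt{\frac2\pi}\sum_{i,j}\frac{A_{ij}^2}{\sqrt{d_i}}\int_0^1e^{-x_{ij}^2y^2/2}\,dy.$$

Each integral is at most 1, and is at least $e^{-\tau^2/6}$ by Jensen's inequality. This proves (4).

**Step 4: An exponential factor is necessary.** Let $m=n$ be a power of two, and let $O$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$. Take $\Sigma=I$, $U=I$ and $\bar G=\tau O$. Then

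$$\frac{\operatorname{Var}S_A(O)}{\operatorname{Var}S_A(I)}=\frac{1-\operatorname{erf}^2(\tau/\sqrt2)}{1-\operatorname{erf}^2(\tau/\sqrt{2m})}.$$

The denominator tends to 1 as $m\to\infty$. The numerator is the standard Gaussian measure of the complement of $[-\tau,\tau]^2$. This square contains the disc of radius $\tau$, so the numerator is at most $e^{-\tau^2/2}$.

The example does not depend on repeated eigenvalues. Take $\Sigma$ diagonal, with distinct decreasing entries close to 1. For any $p\in[1/2,8]$, let $\bar G=c\Sigma^{p/2}O$, with $c$ chosen to keep $\tau$ fixed. This is a power law with $U=I$, and both variances are continuous in $(\bar G,\Sigma)$. ∎

### A.6 Proof of Corollary 4.2

We use [2, Theorem II.13]. For $L\ge m$, with probability at least $1-2e^{-x^2/2}$, all singular values of an $m\times L$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt L$.

Take $L=Nn$, which exceeds $m$ because $\delta<1$. The matrix

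$$L^{-1/2}\,\Sigma^{-1/2}\big[\tilde G^{(1)},\dots,\tilde G^{(N)}\big]$$

is such a Gaussian matrix divided by $\sqrt L$, plus a deterministic matrix of Frobenius norm at most $\tau$. On the event above, it follows that

$$(1-\delta)^2\Sigma\preceq\hat\Sigma\preceq(1+\delta)^2\Sigma.$$

The matrix $\Lambda=\hat R^\top\hat\Sigma\hat R$ is diagonal. With $d_i=(\Sigma_{\hat R})_{ii}$, the upper bound gives $\Lambda_{ii}\le(1+\delta)^2d_i$. The lower bound then gives

$$\Sigma_{\hat R}\preceq(1-\delta)^{-2}\Lambda\preceq\Big(\frac{1+\delta}{1-\delta}\Big)^2\operatorname{Diag}(d_i).$$

Hence $\|C_{\hat R}\|_{\rm op}\le(\frac{1+\delta}{1-\delta})^2$. Apply the upper bound in (3) to $\hat R$. Then use $V(U)\le V(R)\le e^{\tau^2}\operatorname{Var}S_A(R)$, valid for every $R$. ∎

### A.7 Proof of Theorem 4.3

**Step 1: The exact variance.** Let $T_R=R^\top TR$, with eigenvalues $\nu_a=D_a+\lambda_a/n$. Put $X=\operatorname{Diag}((T_R)_{ii}^{-1/2})$. The score is affine in the noise, so

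$$\operatorname{Var}S_A(R)=\operatorname{Tr}(P_RX\Sigma_RX)=\|\Sigma_R^{1/2}XP_R^{1/2}\|_F^2.\tag{11}$$

At $R=U$, this equals $V_*:=\sum_a\lambda_aD_a/\nu_a$.

**Step 2: The lower bound.** The matrices $P_R$, $\Sigma_R$ and $T_R$ commute. The matrix $J=(P_R\Sigma_RT_R^{-1})^{1/2}$ has $\|J\|_F^2=V_*$. Put $w_a=\lambda_aD_a/\nu_a^{3/2}$. Expanding $\|\Sigma_R^{1/2}XP_R^{1/2}-J\|_F^2\ge0$ gives

$$\operatorname{Var}S_A(R)\ge2\operatorname{Tr}(XP_R\Sigma_RT_R^{-1/2})-V_*=2\sum_i\frac{\mathbb E_i[w\nu]}{\sqrt{\mathbb E_i\nu}}-V_*.$$

Observe that

$$w_a^{-2/3}=\Big(\frac{\lambda_a}{\sqrt{D_a}}\Big)^{-2/3}+\frac1n\Big(\frac{\lambda_a}{D_a^2}\Big)^{1/3}.$$

Under growth in $[1/2,2]$, both terms are nondecreasing in $a$. Thus $w$ is nonincreasing, as is $\nu$. By Lemma A.1, the sum over $i$ is at least $\sum_aw_a\sqrt{\nu_a}=V_*$. Hence $\operatorname{Var}S_A(R)\ge V_*$.

**Step 3: Sharpness.** Take $P=c\Sigma^p$ and $R=I$. Let $r_{\rm lin}$ be the ratio $r$ of A.3 with $\phi(\rho)=\rho$. By (11),

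$$\frac{\operatorname{Var}S_A(I)}{\operatorname{Var}S_A(U)}\longrightarrow
\begin{cases}r_{\rm lin}(\Sigma^p,\Sigma)&\text{as }c\to0,\\[2pt] r_{\rm lin}(\Sigma,\Sigma^p)&\text{as }c\to\infty.\end{cases}$$

For $p<1/2$, estimate (10) and the perturbation in Step 1 of A.3 make the first limit arbitrarily small. For $p>2$, apply the same construction to $\Sigma'=\Sigma^p$, with exponent $1/p<1/2$. This makes the second limit arbitrarily small. ∎
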